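# Learning Global Optima in Stackelberg Mean Field Games: The Parametric Rate for Almost Every Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a leader needs to learn a globally optimal policy in a Stackelberg mean field game (SMFG) whose rewards and transitions are unknown smooth functions of the mean field. The existing finite-sample guarantee reaches only a stationary point, and it relies on gradient alignment, entropy regularization and contraction. We show that for almost every game, with none of these conditions, one algorithm returns a globally $\epsilon$-optimal policy from $O(\epsilon^{-2})$ samples. The policy is evaluated at an exact equilibrium of the followers. In the worst case, $\Omega(\epsilon^{-(n+1)/2})$ samples are necessary with $n$ follower states. For regularized contractive games we also determine the smoothed complexity. After a random linear perturbation of scale $\sigma$ to the leader's reward, it is $e^{\Theta(1/\sigma)}\epsilon^{-2}$, up to a fixed polynomial in the numbers of states and actions. The results concern samples: we show that the corresponding computational problem remains NP-hard.

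## 1 Introduction

In a Stackelberg mean field game, a leader commits to a policy and a continuum of followers settles into an equilibrium. The model describes a government choosing taxes or a large trader facing many small ones. The leader wants the policy that is best once the followers have responded.

Zeng et al. (2025) gave the first finite-sample analysis of this problem. Their actor-critic method drives the squared gradient of the leader's objective to zero at rate $\widetilde O(k^{-1/2})$ after $k$ samples. Their paper leaves three limitations open:

- It assumes *gradient alignment*: the gradient that ignores the followers' response must be an ascent direction of comparable size to the true gradient.
- It needs enough regularization to make the followers' response a contraction, so it does not solve the unregularized game.
- It finds a stationary point, whereas the Stackelberg problem asks for a global maximum.

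Removing these limitations raises two difficulties. A global search must estimate unknown functions on a high-dimensional simplex. Moreover, without contraction the leader's objective is discontinuous, so an arbitrarily small estimation error can destroy the equilibrium on which the leader relies. We prove that neither difficulty affects the rate outside a null set of games.

### 1.1 Main Contributions

We introduce Zoom-SMFG, an algorithm that refines local models around promising mean fields and stops when it can certify a policy. The only structural constant it needs is a smoothness bound.

Our first result (Theorem 1) removes all three limitations. Take any smooth game, possibly unregularized and with many equilibria, and mix it with an arbitrarily small amount of a game that is affine in the mean field. For almost every such perturbation, Zoom-SMFG returns a globally $\epsilon$-optimal policy from $O(\epsilon^{-2})$ samples. The rate $k^{-1/2}$ thus holds for the global optimality gap.

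Our second result (Theorem 2) controls the dependence on the size of the game. We keep the regularity assumptions of Zeng et al., still without alignment, and perturb only the leader's reward. For a perturbation of any fixed size, the sample complexity is polynomial in the numbers of states and actions. The main tool is an isolation lemma with no dependence on dimension.

Finally, Theorem 3 shows that the smoothed bound is tight and that the exceptional games cannot be avoided.

### 1.2 Related Literature

(i) *Stackelberg and mean field learning.* Dayanıklı and Laurière (2025) give a penalty method for SMFGs. Cui et al. (2024) prove asymptotic convergence in major-minor games. Recent finite-sample results for bi-level reinforcement learning (Zeng et al., 2026; Gaur et al., 2026) concern stationarity. Guo et al. (2022) show that vanishing model error can cause a non-vanishing loss for the leader under worst-case equilibrium selection, and Bai et al. (2021) find a similar gap with one follower. Huang et al. (2024) learn mean field Nash equilibria at a cost polynomial in the log-size of a model class, and show that mean field control can be exponentially harder.

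(ii) *Sources of the techniques.* Optimistic refinement follows Kleinberg et al. (2008) and Bubeck et al. (2011). Wang et al. (2018) use local polynomial estimates for noisy global optimization, and Theorem 3(b) is the standard hidden-bump argument of that literature. In those works the feasible set is known. Generic regularity goes back to Harsanyi (1973) for games; see Scholtes and Stöhr (2001) for equilibrium constraints and Drusvyatskiy et al. (2016) for semialgebraic problems. Our games have only a Lipschitz derivative. Smoothed analysis is due to Spielman and Teng (2004). Lemma 3 is a continuous relative of the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). Its device of shifting the noise along an optimizer appears, for discrete domains, in Neel et al. (2020).

## 2 Stackelberg Mean Field Game: Formulation

We use the discounted model of Zeng et al. (2025). The leader has finite state and action spaces $\mathcal S_l,\mathcal B$, and a representative follower has $\mathcal S_f,\mathcal A$. Put $\mathcal S=\mathcal S_l\times\mathcal S_f$, $n=|\mathcal S_f|\ge2$ and $Z=|\mathcal S||\mathcal A||\mathcal B|$. The mean field $\mu$ lies in the simplex $\Delta$ over $\mathcal S_f$. The Euclidean norm is $|\cdot|$.

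A *snapshot* $M$ consists of kernels $P_l(s_l'\mid s_l,b)$ and $P_f(s_f'\mid s,a,b)$, and rewards $r_l(s_l,b)\in\mathbb R$ and $r_f(s,a,b)\in[0,1]$. We allow the follower's data to depend on the whole state $s$. Let $\mathcal M$ be the set of snapshots. On arrays of this shape, $\|\cdot\|$ is the largest $\ell_1$ norm of a kernel row or absolute value of a reward.

Fix a known $L\ge1$. A *game* is a $C^1$ map $G:\Delta\to\mathcal M$ with $|r_l|\le2$ such that, for all $z$ tangent to $\Delta$,
$$\|(DG(\mu)-DG(\mu'))z\|\le L\,|\mu-\mu'|\,|z|.$$

**Followers' Interaction.** Given $M$ and a leader's policy $\phi(b\mid s_l)$, a follower's policy $\pi(a\mid s)$ is *optimal* if, from every initial state, it maximizes
$$\mathbb E\sum_{t\ge0}\gamma^t\big(r_f(s_t,a_t,b_t)-\tau\log\pi(a_t\mid s_t)\big).$$
Here $\gamma\in(0,1)$ and $\tau\ge0$ are known.

A *candidate* is a tuple $x=(\phi,\pi,\mu,M)$ in which $\pi$ is optimal and $\mu$ is the $\mathcal S_f$-marginal of a stationary distribution of the induced chain on $\mathcal S$. The set $\mathcal E$ of candidates is closed and does not depend on $G$. The *defect* of $x$ is
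$$\operatorname{def}_G(x)=\|M-G(\mu)\|.$$
An *equilibrium* of $G$ is a candidate with defect zero. One exists for every $\phi$, by Kakutani's theorem applied to pairs of a follower's policy and a distribution on $\mathcal S$.

**Leader's Interaction and Game Objective.** For a known initial distribution, the leader's normalized return is
$$U(x)=J_l(\phi,M)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_l(s_{l,t},b_t).$$
It does not depend on $\pi$. The objective is
$$\Phi_G(\phi)=\max\{U(x): x\text{ is an equilibrium of }G\text{ with leader's policy }\phi\},\qquad \Phi_G^\star=\max_\phi\Phi_G(\phi).$$
When the equilibrium is unique, this is the objective of Zeng et al. Otherwise it is the usual strong Stackelberg objective. A policy is *$\epsilon$-optimal* if $\Phi_G(\phi)\ge\Phi^\star_G-\epsilon$.

## 3 Algorithm

A *sample* at a chosen $(\mu,s,a,b)$ returns the rewards and a next state under $G(\mu)$. Zeng et al. also simulate at a chosen mean field. They restart from a distribution with entries at least $\rho_{\min}$, so one of our samples costs at most $1/\rho_{\min}$ restarts in expectation.

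Set $\eta_j=2\cdot4^{-j}$ and $h_j=\sqrt{\eta_j/L}$. A *patch of level $j\ge1$* is a region $\{\mu\in\Delta:|\mu-c|<h_j\}$ together with an affine estimate $\widehat G$. The patch of level $0$ has region $\Delta$ and estimate $0$.

A pair $(\mu,M)$ is *plausible* if $\|M-\widehat G(\mu)\|\le\eta_j$ for every patch containing $\mu$, where $j$ is that patch's level. A game $G'$ is plausible if every pair $(\mu,G'(\mu))$ is.

**Algorithm 1 (Zoom-SMFG).** The inputs are $L$ and $\epsilon,p\in(0,1)$. Put $j_\epsilon=\lceil\log_4(1/\epsilon)\rceil$. Start with the level-$0$ patch and repeat:

1. *Optimism.* Select a candidate $x$ that maximizes $U$ among those whose pair $(\mu,M)$ is plausible. Abort if there is none.
2. *Certification.* If some $\widehat\phi$ satisfies $\Phi_{G'}(\widehat\phi)\ge U(x)-\epsilon$ for every plausible game $G'$, return $\widehat\phi$.
3. *Refinement.* Let $j$, the *depth* of $x$, be the largest level of a patch containing its mean field $\mu$. Add a patch of level $j+1$ centered at $\mu$.

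The $k$-th patch of level $j$ is estimated by Lemma 1 with failure probability $p\,2^{-|j-j_\epsilon|}/(10k^2)$. The maximum in Step 1 is over a compact set, because the regions are relatively open.

The returned policy need not be the optimistic one. The optimistic policy may leave followers exactly indifferent in an estimated model, and Step 2 can move it to a safe side of that indifference.

## 4 Convergence Analysis

Theorem 1 needs nothing beyond Section 2. Theorem 2 uses the following counterparts of Assumptions 1, 5 and 4 of Zeng et al. (2025).

**Assumption 1 (Lipschitz Model).** We have $r_l\in[0,1]$ and $\|G(\mu)-G(\mu')\|\le L|\mu-\mu'|$.

**Assumption 2 (Uniform Geometric Ergodicity).** There are $C_0\ge1$ and $C_1\in(0,1)$ with the following property. For all $\phi,\pi,\mu$ and every initial state, the law at time $t$ of the chain under $G(\mu)$ is within $C_0C_1^t$ of its unique stationary distribution in total variation.

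**Assumption 3 (Contraction).** We have $\tau>0$. Let $\Gamma_\phi(\mu)$ be the stationary $\mathcal S_f$-marginal under the optimal response to $(\phi,G(\mu))$. There is $\delta\in(0,1)$ such that $|\Gamma_\phi(\mu)-\Gamma_\phi(\mu')|\le\delta|\mu-\mu'|$ for all $\phi,\mu,\mu'$.

We measure kernels row by row, whereas Zeng et al. use an operator norm. Statements that are uniform in the size of the game refer to our norm. For example, $L$ is independent of size for congestion rewards that are a fixed smooth function of $\mu(s_f)$.

### 4.1 Algorithm Complexity

Let $\Theta$ be the polytope of families $\ell=(M_i)_{i\in\mathcal S_f}$ of snapshots with $|r_l|\le2$. Give it Lebesgue measure on its affine hull.

**Theorem 1 (Almost Every Game).** *Fix $\tau\ge0$, any game $G$ and any $\alpha\in(0,1]$. Define*
$$G_\ell(\mu)=(1-\alpha)G(\mu)+\alpha\sum_{i\in\mathcal S_f}\mu(i)M_i.$$
*For almost every $\ell\in\Theta$ there is $C_\ell<\infty$ such that the following holds for all $\epsilon,p\in(0,1)$. With probability at least $1-p$, Algorithm 1 run on $G_\ell$ returns an $\epsilon$-optimal policy after at most*
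$$C_\ell\,\epsilon^{-2}\log(2/p)$$
*samples.*

The perturbation leaves the nonlinear part of the game arbitrary and unknown. The constant $C_\ell$ depends on the game and can be large. The next theorem gives a uniform bound in the contractive case.

For $w\in\mathbb R^n$, the *tilted game* $G^w$ adds $\langle w,\mu\rangle$ to every reward of the leader. Let $\mathcal D_\sigma$ be the law with density proportional to $e^{-\|w\|_1/\sigma}$ on $[-1,1]^n$.

**Theorem 2 (Smoothed Complexity).** *Let $G$ satisfy Assumptions 1–3, let $0<\sigma\le1/\log(2n)$, and draw $w\sim\mathcal D_\sigma$. With probability at least $1-p$ over $w$ and the samples, Algorithm 1 run on $G^w$ returns an $\epsilon$-optimal policy for $G^w$ after at most*
$$Z^5\,e^{C/\sigma}\,p^{-3}\,\epsilon^{-2}$$
*samples. The constant $C$ depends only on $\gamma,\tau,L,\delta,C_0,C_1$.*

In particular, take $\sigma=\varsigma/\log(2n)$ with $\varsigma\le1$. With probability at least $1-1/(4n)$, no reward changes by more than $2\varsigma$. The bound becomes $Z^5(2n)^{C/\varsigma}p^{-3}\epsilon^{-2}$, which is polynomial for each fixed $\varsigma$.

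**Theorem 3 (Lower Bounds).** *Consider games with $n=k+3$ and $Z=(k+3)(k+1)$ that satisfy Assumptions 1–3 with $L=\tau=C_0=1$ and $\gamma=\delta=C_1=1/2$. There are an absolute constant $c>0$ and constants $c_k>0$ with the following property. In each case below, every algorithm has such a game $G$ on which it returns an $\epsilon$-optimal policy for $G^w$ within $T$ samples with probability at most $1/4$, even if it knows $w$ and the rewards.*

*(a) $k\ge32$, $\ \sigma,\epsilon\le c/k$, $\ w\sim\mathcal D_\sigma$ and $T\le c\,e^{k/8}\epsilon^{-2}$.*

*(b) $k\ge1$, $\ \epsilon\le c_k$, $\ w=0$ and $T\le c_k\,\epsilon^{-2-k/2}$.*

Taking $k=\lfloor c/\sigma\rfloor$ in (a) gives $e^{\Omega(1/\sigma)}\epsilon^{-2}$ for small $\sigma$ and $\epsilon\le\sigma$. This matches Theorem 2.

**Remark 1 (Proof idea).** The unknown model depends only on $\mu$, so the algorithm pays for nearly optimal mean fields, however many policies induce them. Three properties then suffice. Model error inflates the optimal value at most linearly. Few mean fields are nearly optimal at each scale. Some nearly optimal policy keeps a good equilibrium under every small model error. For generic games we obtain these properties by stratifying the known set $\mathcal E$, which requires no extra smoothness of $G$.

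**Remark 2 (Computation).** Steps 1 and 2 use no samples, and we do not claim that they are efficient. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains the accuracy of Theorem 2, even for a known game and small constants $\sigma,\epsilon$ (Appendix E.2).

## 5 Conclusion & Discussions

For almost every smooth SMFG, the global optimum can be learned at the parametric rate without alignment, contraction or regularization. Under contraction, a small perturbation of the leader's reward also makes the dependence on the size of the game polynomial.

Both guarantees concern the perturbed game and use a simulator. When equilibria are not unique, we use the selection favorable to the leader. Worst-case selection, and a polynomial smoothed bound without contraction, remain open.

## References

- Y. Bai, C. Jin, H. Wang, C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. NeurIPS, 2021.
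- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. JMLR, 2011.
- K. Cui, G. Dayanıklı, M. Laurière, M. Geist, O. Pietquin, H. Koeppl. Learning discrete-time major-minor mean field games. AAAI, 2024.
- G. Dayanıklı, M. Laurière. A machine learning method for Stackelberg mean field games. Math. Oper. Res., 2025.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J., 1996.
- D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., 2016.
- M. Gaur, N. Saxena, V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.
- X. Guo, A. Hu, J. Zhang. Optimization frameworks and sensitivity analysis of Stackelberg mean-field games. arXiv:2210.04110, 2022.
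- J. Harsanyi. Oddness of the number of equilibrium points: a new proof. Int. J. Game Theory, 1973.
- J. Håstad. Some optimal inapproximability results. J. ACM, 2001.
- J. Huang, N. He, A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. ICML, 2024.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. ICML, 2020.
- S. Scholtes, M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res., 2001.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. NeurIPS, 2018.
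- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., 1996.
- S. Zeng, B. P. Evans, S. Bhatt, L. Ardon, S. Ganesh, A. Koppel. Learning in Stackelberg mean field games: a non-asymptotic analysis. NeurIPS, 2025. arXiv:2509.15392.
- S. Zeng, S. Bhatt, S. Ganesh, A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.

# Appendix

## A Notations and Frequently Used Inequalities

Write $\mathbb B(c,r)=\{\mu\in\Delta:|\mu-c|\le r\}$. For $\Lambda\ge1$, a game is *$\Lambda$-calm* if
$$U(x)\le\Phi_G^\star+\Lambda\operatorname{def}_G(x)\qquad\text{for all }x\in\mathcal E.$$
Given $G$ and $\Lambda$, define
$$V(w)=\sup_{x\in\mathcal E}\big[U(x)-\Lambda\operatorname{def}_G(x)+\langle w,\mu\rangle\big].$$
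This is finite, since $U(x)\le2+\operatorname{def}_G(x)$, and it is convex. Its subgradients lie in $\Delta$, since $V(w+u)\le V(w)+\max_iu_i$ for all $u$.

Adding $\langle w,\mu\rangle$ to a candidate's leader rewards is a bijection of $\mathcal E$. Hence, for all $w,w'$,
$$V(w')=\sup_{x\in\mathcal E}\big[U(x)-\Lambda\operatorname{def}_{G^w}(x)+\langle w'-w,\mu\rangle\big].\tag{1}$$

Let
$$\partial_\eta V(w)=\{\mu\in\Delta: V(w')\ge V(w)+\langle w'-w,\mu\rangle-\eta\ \text{ for all }w'\}.$$
Let $N(w;\eta,h)$ be the largest number of points of $\partial_\eta V(w)$ at pairwise distance at least $h$. It is upper semicontinuous in $w$, hence measurable.

**Lemma 1 (Local Estimation).** *Let $c\in\Delta$, $j\ge1$ and $q\in(0,1)$. From $O(Z^5\eta_j^{-2}\log(2/q))$ samples one can construct an affine $\widehat G$ such that, with probability at least $1-q$, $\|\widehat G-G\|\le\eta_j$ on $\mathbb B(c,h_j)$.*

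**Lemma 2 (Extrapolation).** *If two games differ by at most $2\eta_j$ on the region of a level-$j$ patch with center $c$, then for $R\ge1$ they differ by at most $(2+5R+R^2)\eta_j$ on $\mathbb B(c,Rh_j)$.*

**Lemma 3 (Isolation).** *Let $V:\mathbb R^n\to\mathbb R$ be convex with subgradients in $\Delta$. Let $w$ have density proportional to $e^{-\|w\|_1/\sigma}$ on $\mathbb R^n$. For all $\eta,h>0$ and integers $N\ge2$,*
$$\mathbb P\big(N(w;\eta,h)\ge N\big)\le\frac2{\sqrt N}\exp\Big(\frac{16\eta}{\sigma h^2}\Big).$$

## B Proof of Main Results

Theorems 1 and 2 follow from three propositions, proved in Appendix C.

**Proposition 1 (Algorithm).** *Run Algorithm 1 on a game $G^w$, where $w=0$ is allowed. With probability at least $1-p/2$, this game stays plausible throughout. On that event:*

*(a) A selected candidate of depth $j$ has $U(x)\ge\Phi^\star_{G^w}$ and defect at most $2\eta_j$. Any returned policy is $\epsilon$-optimal.*

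*(b) If $G^w$ is $\Lambda$-calm, the mean field of that candidate lies in $\partial_{2\Lambda\eta_j}V(w)$. At most $N_j:=N(w;8\Lambda\eta_j,h_j)$ patches of level $j\ge1$ are created.*

*(c) Suppose also that Step 2 succeeds whenever the depth is at least $J=j_\epsilon+J_0$, and that $N_j\le4^{J-j}N$ for $1\le j\le J$. Then the algorithm stops after at most $C(J_0)Z^5N\log(2N/p)\epsilon^{-2}$ samples.*

**Proposition 2 (Generic Regularity).** *For almost every $\ell$, the game $G_\ell$ has the following properties, with $V$ defined from $G_\ell$.*

*(a) It is $\Lambda$-calm for some integer $\Lambda$.*

*(b) For some $\kappa$, $\operatorname{diam}\partial_\eta V(0)\le\sqrt{\kappa\eta}$ for all $\eta>0$.*

*(c) Let $\mu^\star$ be the mean field of an optimal equilibrium. There is $C$ such that, for every sufficiently small $\eta$, a single policy $\phi$ satisfies*
$$\Phi_{G'}(\phi)\ge\Phi_{G_\ell}^\star-C\eta$$
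*for all games $G'$ with $\|G'-G_\ell\|\le\eta$ on $\mathbb B(\mu^\star,C\eta)$.*

**Proposition 3 (Regularity under Contraction).** *Let $G$ satisfy Assumptions 1–3, and let $\mu^\star(\phi)$ be the fixed point of $\Gamma_\phi$. Put*
$$K=\frac{2C_0}{1-C_1}\Big(2+\frac1{\tau(1-\gamma)^2}\Big),\qquad \Lambda=\Big(1+\frac{LK}{1-\delta}\Big)\Big(K+\frac1{1-\gamma}\Big).$$
*For $\|w\|_\infty\le1$ and every candidate $x=(\phi,\pi,\mu,M)$:*

*(a) $\|\mu-\Gamma_\phi(\mu')\|_1\le K\|M-G^w(\mu')\|$ for all $\mu'\in\Delta$.*

*(b) Both $|\mu-\mu^\star(\phi)|$ and $|U(x)-\Phi_{G^w}(\phi)|$ are at most $\Lambda\operatorname{def}_{G^w}(x)$. In particular, $G^w$ is $\Lambda$-calm.*

### B.1 Proof of Theorem 1

Take $\ell$ as in Proposition 2 and work on the event of Proposition 1. Constants may depend on the game, but not on $j,\epsilon,p$.

By Proposition 2(b), the set $\partial_{8\Lambda\eta_j}V(0)$ has diameter $O(h_j)$. A volume bound therefore gives $N_j\le N$ for a constant $N$.

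Consider a selected candidate $x$ of large depth $j$, and let $c$ be the center of a level-$j$ patch containing its mean field $\mu$. Both $\mu$ and $\mu^\star$ lie in $\partial_{2\Lambda\eta_j}V(0)$. For $\mu^\star$, this follows from $V(0)\le\Phi^\star_{G_\ell}$ and the definition of $V$. Thus $\mathbb B(\mu^\star,h_j)\subset\mathbb B(c,Rh_j)$ for a constant $R$.

By Lemma 2, every plausible game is within $\eta=(2+5R+R^2)\eta_j$ of $G_\ell$ on $\mathbb B(\mu^\star,h_j)$. For large $j$ we have $C\eta\le h_j$. Proposition 2(c) and calmness then give one policy $\phi$ with
$$\Phi_{G'}(\phi)\ge\Phi^\star_{G_\ell}-C\eta\ge U(x)-2\Lambda\eta_j-C\eta$$
for every plausible $G'$. Step 2 therefore succeeds at all depths at least $j_\epsilon+J_0$, for a constant $J_0$. Proposition 1(a) and (c) finish the proof. ∎

### B.2 Proof of Theorem 2

Work on the event of Proposition 1. Set $J=j_\epsilon+\lceil\log_4(648L\Lambda^2)\rceil$. For $j\ge J$ we have $\eta_j\le\epsilon/(324L\Lambda^2)$, so
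$$18\Lambda\eta_j\le\min\{h_j,\epsilon\}.$$

*Certification.* Let $x=(\phi,\pi,\mu,M)$ be selected with depth $j\ge J$, in a level-$j$ patch centered at $c$. Put $\mathbb B=\mathbb B(\mu^\star(\phi),16\Lambda\eta_j)$. Proposition 3(b) gives $\mathbb B\subset\mathbb B(c,2h_j)$. By Lemma 2, any plausible $G'$ is within $16\eta_j$ of $G^w$ on $\mathbb B$.

Map $\mu'\in\mathbb B$ to the set of mean fields of candidates with policy $\phi$ and snapshot $G'(\mu')$. This correspondence has a closed graph. Its values are nonempty and convex, because the optimal response is unique when $\tau>0$. By Proposition 3(a) and $K\le(1-\delta)\Lambda$, its values lie within distance
$$16K\eta_j+16\delta\Lambda\eta_j\le16\Lambda\eta_j$$
of $\mu^\star(\phi)$. Kakutani's theorem gives an equilibrium $x'$ of $G'$ with policy $\phi$ and mean field in $\mathbb B$.

Since $\operatorname{def}_{G^w}(x')\le16\eta_j$, Proposition 3(b) yields
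$$U(x')\ge\Phi_{G^w}(\phi)-16\Lambda\eta_j\ge U(x)-18\Lambda\eta_j\ge U(x)-\epsilon.$$
So Step 2 succeeds.

*Counting.* Under the untruncated law, $\mathbb P(\|w\|_\infty>1)\le ne^{-1/\sigma}\le1/2$. Truncation therefore at most doubles probabilities. Put $N=\lceil(16/p)^2e^{256\Lambda L/\sigma}\rceil$. Lemma 3 gives
$$\sum_{j=1}^J\mathbb P\big(N_j\ge4^{J-j}N\big)\le\sum_{j=1}^J\frac{4e^{128\Lambda L/\sigma}}{2^{J-j}\sqrt N}\le\frac p2.$$
Apply Proposition 1(a) and (c). Since $1/\sigma>1$, the remaining constants can be absorbed into $e^{C/\sigma}$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Each patch uses fresh samples. The failure probabilities sum to at most $3p(\pi^2/6)/10<p/2$.

(a) An optimal equilibrium of the true game is feasible in Step 1, so $U(x)\ge\Phi^\star_{G^w}$. Both $M$ and $G^w(\mu)$ are within $\eta_j$ of the same estimate, which bounds the defect. Taking $G'=G^w$ in Step 2 shows that the output is $\epsilon$-optimal.

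(b) Calmness and (1) give $V(w)\le\Phi_{G^w}^\star\le U(x)$. Inserting $x$ into (1) gives
$$V(w')\ge V(w)-2\Lambda\eta_j+\langle w'-w,\mu\rangle.$$
A center of level $j$ comes from a candidate of depth $j-1$. It therefore lies in $\partial_{8\Lambda\eta_j}V(w)$ and outside all earlier patches of level $j$. So these centers are $h_j$-separated.

(c) No patch of level above $J$ is created, and each unsuccessful round creates a patch. Hence the algorithm stops. With $i=J-j$, Lemma 1 bounds the number of samples by a constant times
$$\sum_{i\ge0}4^iN\cdot Z^5\,16^{J-i}\,\big(\log(2N/p)+i+J_0\big).$$
The series converges, and $16^J\le16^{J_0+1}\epsilon^{-2}$. ∎

### C.2 Proof of Proposition 2

**Coordinates.** Identify the affine hulls of $\Delta$ and $\mathcal M$ with $\mathbb R^d$ and $\mathbb R^m$, where $d=n-1$. Choose the last basis vector of $\mathbb R^m$ to be the direction that adds $1$ to all leader rewards. Write
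$$G_\ell(\mu)=\bar G(\mu)+A_0+A_1\mu.$$
Here $\bar G$ is fixed and has a Lipschitz derivative, and $(A_0,A_1)\in\mathbb R^{m+md}$ are affine coordinates for $\ell$.

Discard the boundary of $\Theta$. Then $G_\ell$ takes values in the interior of $\mathcal M$. All kernels are positive, so equilibrium mean fields are interior to $\Delta$.

If $M=G_\ell(\mu)$ and $B=DG_\ell(\mu)$, then
$$A_1=B-D\bar G(\mu),\qquad A_0=M-\bar G(\mu)-A_1\mu.\tag{2}$$
Thus $\ell$ is a locally Lipschitz function of $(\mu,M,B)$. We use the fact that locally Lipschitz maps preserve sets of zero $(m+md)$-dimensional Hausdorff measure.

**Stratifications.** The set $\mathcal E$ and the function $U$ are defined by first-order formulas in arithmetic and the exponential function. This structure is o-minimal (Wilkie, 1996). We use two standard consequences (van den Dries and Miller, 1996, Section 4).

- **(F1)** Given a closed definable set and a linear map, the set has a finite partition into $C^2$ manifolds, called strata, each mapped submersively onto a $C^2$ manifold. The strata satisfy Whitney's condition (a): if points $x_k$ of one stratum converge to a point $x$ of a stratum $X$, and their tangent spaces converge to $T$, then $T\supset T_xX$.
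- **(F2)** A definable family of nonempty sets has a definable selection. The domain of a definable map has a finite partition into $C^2$ manifolds on which the map is $C^2$. The partition can be made to refine any finite definable partition.

Apply (F1) to $\mathcal E$ and the map $\Pi(x)=(\mu,M)$.

For $y\in\Pi(\mathcal E)$, the candidates over $y$ form a compact set. By (F2), select one, $x(y)$, that maximizes $U$ and, subject to that, minimizes the size of the support of $\pi$. Put $v(y)=U(x(y))$. Partition $\Pi(\mathcal E)$ into $C^2$ manifolds, called *pieces*, such that on each piece:

- the maps $x(\cdot)$ and $v$ are $C^2$;
- the supports of $\phi$ and $\pi$ are constant;
- if $\tau=0$, the follower's sets of optimal actions are constant.

Shifting the last coordinate of $M$ by $t$ preserves $\mathcal E$ and adds $t$ to $U$. We make the above choices where that coordinate is zero and extend them by translation. The last basis vector is then tangent to every piece, and $v$ has derivative $1$ along it.

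Let $\mathcal Y$ be the finite family of all pieces and all images of strata. It does not depend on $\ell$.

**Step 1: Transversality.** We claim that for almost every $\ell$, every $Y\in\mathcal Y$ and every point $y=(\mu,G_\ell(\mu))\in Y$,
$$\{\dot M-B\dot\mu:(\dot\mu,\dot M)\in T_yY\}=\mathbb R^m,\qquad B=DG_\ell(\mu).\tag{3}$$

If (3) fails, $Y$ has a unit normal $(\xi,\zeta)$ at $y$ with $\xi=-B^\top\zeta$ and some $\zeta_i\ne0$. Row $i$ of $B$ is then a smooth function of $(\xi,\zeta)$ and the other rows. The unit normal bundle of $Y$ is empty or a $C^1$ manifold of dimension $d+m-1$. By (2), the failing $\ell$ lie in finitely many locally Lipschitz images of manifolds of dimension
$$(d+m-1)+(m-1)d=m+md-1.$$
They form a null set. Assume (3) from now on.

**Step 2: Proof of (a).** Let $F(x)=M-G_\ell(\mu)$, and let $\mathcal E_0$ be the compact set of equilibria. We claim that $\operatorname{dist}(x,\mathcal E_0)\le C|F(x)|$ for all candidates of defect at most $1$.

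Otherwise there are such candidates $x_k$ with $|F(x_k)|<\operatorname{dist}(x_k,\mathcal E_0)/k$. Let $x_k'$ minimize $|F(x)|+|x-x_k|/k$ over $\mathcal E$. Comparison with $x_k$ gives
$$|x_k'-x_k|<\operatorname{dist}(x_k,\mathcal E_0)\qquad\text{and}\qquad F(x_k')\to0.$$
So the $x_k'$ are bounded and $F(x_k')\ne0$.

Pass to a subsequence that lies in one stratum and along which $x_k'\to x\in\mathcal E_0$, the tangent spaces $T_k$ converge to some $T$, and $\zeta_k=F(x'_k)/|F(x'_k)|\to\zeta$. Minimality along curves in the stratum gives
$$|\langle\zeta_k,DF(x_k')u\rangle|\le|u|/k\qquad(u\in T_k).$$
Hence the unit vector $\zeta$ is orthogonal to $DF(x)T$. But (F1) and (3) give $DF(x)T=\mathbb R^m$. This contradiction proves the claim.

The function $U$ is Lipschitz on bounded sets, so the claim gives calmness for defects at most $1$. For larger defects,
$$U(x)\le2+\operatorname{def}(x)\le\Phi_{G_\ell}^\star+5\operatorname{def}(x).$$

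**Step 3: Proof of (b).** Fix an integer $\Lambda\ge1$. The function
$$\ell\mapsto\sup_{x\in\mathcal E}\big[U(x)-\Lambda\|M-G_\ell(\mu)\|\big]$$
is finite and Lipschitz on $\mathbb R^{m+md}$. Tilts form a linear subspace of this parameter space. By (1), the function is convex on every translate of that subspace.

Alexandrov's theorem says that a finite convex function has a second-order expansion almost everywhere. With Fubini's theorem, it shows that the Borel condition
$$\limsup_{w\to0}\frac{V(w)+V(-w)-2V(0)}{|w|^2}<\infty$$
holds for almost every $\ell$, simultaneously for all integers $\Lambda$. Since $V$ is Lipschitz, the ratio is then bounded by some $\kappa_0>0$ for all $w\ne0$.

For $\mu,\mu'\in\partial_\eta V(0)$ we obtain $\kappa_0|w|^2\ge\langle w,\mu-\mu'\rangle-2\eta$. The choice $w=(\mu-\mu')/(2\kappa_0)$ gives $|\mu-\mu'|^2\le8\kappa_0\eta$.

**Step 4: Local equations for candidates.** Fix $y\in\Pi(\mathcal E)$ with interior snapshot, and consider the selected candidate $x(y)$.

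Suppose first that $\tau=0$. At each state, let $\pi_0(s)$ be the first action in the support of the selected follower's policy. For $a\ne\pi_0(s)$, define the advantage
$$g_{s,a}(\phi,M)=Q^{\pi_0}(s,a)-Q^{\pi_0}(s,\pi_0(s)),$$
where $Q^{\pi_0}$ is the follower's action-value function under $\pi_0$. Let $g^=$ collect the advantages of actions in the support. Let $g^0$ collect the other advantages that vanish at $x(y)$. The remaining ones are negative there.

Let $\pi$ vary over policies with the selected support. This set has dimension equal to the number of components of $g^=$. Let $\nu(\phi,\pi,M)$ be the stationary $\mathcal S_f$-marginal, which is smooth for positive kernels. Define
$$E(\phi,\pi,\mu,M)=\big(\mu-\nu(\phi,\pi,M),\ g^=(\phi,M)\big).$$
By Bellman's optimality criterion, every tuple near $x(y)$ with $E=0$ and $g^0\le0$ is a candidate. We also note:

$(\ast)$ For $a\ne\pi_0(s)$, adding $t$ to $r_f(s,a,\cdot)$ adds $t$ to $g_{s,a}$. It changes neither $\nu$ nor any other advantage.

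If $\tau>0$, the optimal $\pi$ is a smooth function of $(\phi,M)$, by the implicit function theorem for the soft Bellman equation. We then eliminate the variable $\pi$, take $E=\mu-\nu$, and let $g^=$ and $g^0$ be empty.

For $B\in\mathbb R^{m\times d}$, let $\mathcal J(y,B)$ be the square Jacobian of $E$ in $(\mu,\pi)$ at $x(y)$, when $M$ moves according to $\dot M=B\dot\mu$. It does not involve the last row of $B$. We claim that *the polynomial $B\mapsto\det\mathcal J(y,B)$ is not zero.*

For $\tau>0$, take $B=0$.

For $\tau=0$, we first show that $D_\pi\nu$ is injective. Let $\chi(s,a)$ be the stationary state-action frequencies. The map $\pi\mapsto\chi$ has the smooth left inverse $\pi(a\mid s)=\chi(s,a)/\sum_{a'}\chi(s,a')$. A nonzero vector in $\ker D_\pi\nu$ would therefore give a vector $\dot\chi\ne0$ that:

- satisfies the linear flow-balance equations;
- is supported in the support of $\pi$;
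- has zero $\mathcal S_f$-marginal.

Move from $\chi$ along $\dot\chi$ until an entry first vanishes. The result is a stationary frequency with the same mean field. Every state still has positive mass, because the kernels are positive. The corresponding policy has smaller support, and it is optimal because it uses only optimal actions. Since $U$ does not depend on $\pi$, this contradicts the choice of $x(y)$.

By $(\ast)$, we can now choose $B$ with $D_M\nu\,B=0$ and $D_Mg^=B=(D_\pi\nu)^\top$. Then
$$\det\mathcal J(y,B)=\det\begin{pmatrix}I&-D_\pi\nu\\(D_\pi\nu)^\top&0\end{pmatrix}=\det\big((D_\pi\nu)^\top D_\pi\nu\big)>0.$$

**Step 5: The Jacobian is invertible at an optimum.** Let $y=(\mu^\star,G_\ell(\mu^\star))$ come from an optimal equilibrium. Let $Y$ be its piece and $B=DG_\ell(\mu^\star)$.

The point $y$ maximizes $v$ on $Y\cap\{M=G_\ell(\mu)\}$. By (3), the Lagrange multiplier rule gives $\zeta$ such that $(\xi,\zeta)$, with $\xi=-B^\top\zeta$, represents $Dv(y)$ on $T_yY$. So $(y,\xi,\zeta)$ belongs to
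$$\mathcal L=\{(y',\xi,\zeta):y'\in Y\text{ has interior snapshot},\ (\xi,\zeta)|_{T_{y'}Y}=Dv(y')\}.$$

This is a $C^1$ manifold of dimension $d+m$. Translation invariance gives $\zeta_m=1$ on it. The last row of $B$ is therefore a smooth function of $(\xi,\zeta)$ and the other rows. By (2), $\ell$ is the image of the corresponding point under a locally Lipschitz map on $\mathcal L\times\mathbb R^{(m-1)d}$, a manifold of dimension $m+md$.

By Step 4 and Fubini's theorem, $\{\det\mathcal J=0\}$ is a null subset of this manifold. Its image is null, and there are finitely many pieces. Hence, for almost every $\ell$, the matrix $\mathcal J=\mathcal J(y,B)$ is invertible at every optimal $y$.

**Step 6: Proof of (c).** Fix such a $y$ and write $x(y)=(\phi^\star,\pi^\star,\mu^\star,M^\star)$. We first find a direction that breaks all the ties $g^0$ in favor of the selected support.

By $(\ast)$, some direction $\dot M_0$ leaves $E$ unchanged and lowers each component of $g^0$ at unit rate. Take $\dot M_0=0$ if $g^0$ is empty. By (3), there is $(\dot\mu,\dot M_1)\in T_yY$ with $B\dot\mu=\dot M_1+\dot M_0$.

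Differentiating the selection along $(\dot\mu,\dot M_1)$ gives directions $\dot\phi,\dot\pi$ that preserve the supports. Both $E$ and $g^0$ vanish identically along the selection on $Y$ near $y$. Therefore, in the direction $(\dot\phi,\dot\pi,\dot\mu,B\dot\mu)$, the derivative of $E$ is zero and each component of $g^0$ has derivative $-1$.

Put $\phi_t=\phi^\star+t\dot\phi$ and $z=(\mu,\pi)$. For small $t\ge0$, the implicit function theorem gives a solution $z_t$ of $E(\phi_t,\pi,\mu,G_\ell(\mu))=0$. Its derivative at $t=0$ is $(\dot\mu,\dot\pi)$, because $\mathcal J$ is invertible. Hence $|z_t-z_0|=O(t)$, and $g^0\le-t/2$ at this solution.

For a game $G'$, consider the continuous map
$$z\mapsto z-\mathcal J^{-1}E(\phi_t,\pi,\mu,G'(\mu)).$$
When $G'=G_\ell$, it fixes $z_t$ and is $\frac12$-Lipschitz on a fixed neighborhood of $z_0$, for all small $t$. Changing the snapshot by at most $\eta$ changes its value by at most $c_1\eta$.

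Suppose that $\|G'-G_\ell\|\le\eta$ at the mean fields of the ball of radius $2c_1\eta$ about $z_t$. The map then sends this ball into itself, and Brouwer's theorem gives a zero of $E$ for $G'$. At this zero, $g^0\le-t/2+c_2\eta$. The constants $c_1,c_2$ do not depend on $t$, $\eta$ or $G'$.

Take $t=2c_2\eta$. For small $\eta$, Step 4 shows that the zero is an exact equilibrium of $G'$ with policy $\phi_t$. It lies within $O(\eta)$ of $x(y)$, so its value is at least $\Phi^\star_{G_\ell}-O(\eta)$. The argument used $G'$ only within distance $O(\eta)$ of $\mu^\star$. ∎

### C.3 Proof of Proposition 3

(a) Put $e=\|M-G^w(\mu')\|$. The rows of the two product kernels on $\mathcal S$ differ by at most $2e$ in $\ell_1$.

The follower's optimal values lie in an interval of length $1/(1-\gamma)$, with left endpoint $\tau\log|\mathcal A|/(1-\gamma)$. The soft Bellman operator is a $\gamma$-contraction. So the two optimal $Q$-functions differ by at most
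$$\frac{e+\gamma e/(1-\gamma)}{1-\gamma}=\frac e{(1-\gamma)^2}.$$
Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. The induced transition matrices $P,P'$ therefore differ row by row by at most $\big(2+\tau^{-1}(1-\gamma)^{-2}\big)e$.

Let $\nu,\nu'$ be stationary distributions of $P,P'$, with marginals $\mu$ and $\Gamma_\phi(\mu')$. Telescoping gives
$$\nu-\nu'=\sum_{t\ge0}\nu(P-P')(P')^t.$$
For a zero-sum vector $z$, Assumption 2 gives $\|z(P')^t\|_1\le2C_0C_1^t\|z\|_1$. Summing over $t$ and taking marginals proves (a).

(b) Put $e=\operatorname{def}_{G^w}(x)$ and $\mu^\star=\mu^\star(\phi)$. Part (a) with $\mu'=\mu$, together with contraction, gives
$$|\mu-\mu^\star|\le\frac{Ke}{1-\delta}\le\Lambda e.$$

Let $M^-$ be $M$ with $\langle w,\mu\rangle$ subtracted from the leader's rewards. By Assumption 1,
$$e':=\|M^--G(\mu^\star)\|\le\Big(1+\frac{LK}{1-\delta}\Big)e.$$
Apply (a), with zero tilt and $\mu'=\mu^\star$, to the candidate $(\phi,\pi,\mu,M^-)$. This gives $\|\mu-\mu^\star\|_1\le Ke'$. The leader's Bellman equation gives
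$$|J_l(\phi,M^-)-J_l(\phi,G(\mu^\star))|\le\frac{e'}{1-\gamma}.$$
Adding $|\langle w,\mu-\mu^\star\rangle|\le Ke'$ proves the bound on $U$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 1

Write $h=h_j$, $\eta=Lh^2$ and $t=h/(4\sqrt n)$. Let $e_i$ be the vertices of $\Delta$. Form empirical snapshots $\widehat G_0$ at $c$ and $\widehat G_i$ at $c+t(e_i-c)$. Before averaging, round each observed reward to $\pm2$ at random without bias. The algorithm then has countably many possible histories, so its choices are measurable.

By Hoeffding's inequality and a union bound over subsets of states, $O(n^2\eta^{-2}(|\mathcal S|+\log(Z/q)))$ samples per point and triple $(s,a,b)$ make all $n+1$ errors at most $\eta/(20n)$, with probability at least $1-q$. The total is within the stated bound. Set
$$\widehat G(\mu)=\widehat G_0+t^{-1}\sum_i(\mu_i-c_i)\widehat G_i.$$

Taylor's theorem gives $G(c+t(e_i-c))=G(c)+tDG(c)(e_i-c)+R_i$ with $\|R_i\|\le Lt^2$. Also, $\sum_i(\mu_i-c_i)=0$ and $\|\mu-c\|_1\le\sqrt nh$.

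With exact snapshots, the error would therefore be at most $Lh^2/2+\sqrt nhLt=3\eta/4$. Sampling adds at most $(1+4n)\eta/(20n)\le\eta/4$. ∎

### D.2 Proof of Lemma 2

Only points at distance at least $h_j$ from $c$ need an argument. Let $f(t)$ be the difference of the games along the unit-speed segment from $c$ to such a point. Then $f'$ is $2L$-Lipschitz, and $\|f(0)\|,\|f(h_j)\|\le2\eta_j$. Hence
$$h_j\|f'(0)\|\le4\eta_j+Lh_j^2=5\eta_j.$$
For $t\le Rh_j$, Taylor's theorem gives $\|f(t)\|\le2\eta_j+5R\eta_j+R^2\eta_j$. ∎

### D.3 Proof of Lemma 3

Put $\lambda=16\eta/h^2$ and $t=\lambda^2h^2/(8\log N)$, so that $\lambda\eta/t=\frac12\log N$. Let $\varphi$ be the centered Gaussian density with covariance $t$ times the identity. Define
$$W(y)=\arg\min_u\Big[\lambda V(u)+\tfrac12|u-y|^2\Big],\qquad m(y)=\frac{y-W(y)}\lambda.$$
Then $m(y)$ is a subgradient of $V$ at $W(y)$. In particular $m(y)\in\Delta$ and $\|y-W(y)\|_1=\lambda$. We estimate
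$$I(w)=\int_{\mathbb R^n}\varphi(W(y)-w)\,dy$$
in two ways.

*Expectation.* The density $f$ of $w$ satisfies $f(u)\le e^{\|u-u'\|_1/\sigma}f(u')$, and so does $f*\varphi$. Therefore
$$\mathbb E I(w)=\int(f*\varphi)(W(y))\,dy\le e^{\lambda/\sigma}\int(f*\varphi)(y)\,dy=e^{\lambda/\sigma}.\tag{4}$$

*Lower bound.* Suppose that $\mu_1,\dots,\mu_N\in\partial_\eta V(w)$ are $h$-separated, and put $y_i=w+\lambda\mu_i$. Adding the subgradient inequalities for $\mu_i$ and $m(y)$ gives
$$\langle W(y)-w,\ m(y)-\mu_i\rangle\ge-\eta.$$
Since $y-y_i=(W(y)-w)+\lambda(m(y)-\mu_i)$, it follows that
$$|W(y)-w|^2\le|y-y_i|^2+2\lambda\eta.$$
Thus $\varphi(W(y)-w)\ge N^{-1/2}\varphi(y-y_i)$ for all $y$ and $i$.

The points $y_i$ are $\lambda h$-separated. The Gaussian centered at $y_i$ therefore puts mass at most
$$\tfrac12(N-1)e^{-\lambda^2h^2/(8t)}\le\tfrac12$$
outside the Voronoi cell of $y_i$. Integrating over the $N$ cells gives $I(w)\ge\sqrt N/2$. Markov's inequality and (4) finish the proof. ∎

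## E Details on the Hard Instances

### E.1 Proof of Theorem 3

**The games.** The leader has one state and actions $0,\dots,k$. Followers have one action, zero reward, and states $\{0,\dots,k,+,-\}$. Write $z=(\mu(1),\dots,\mu(k))$. Given a function $g$, set
$$P_f(\cdot\mid s,a,b)=\tfrac12e_b+\tfrac12\big(g(z)e_++(1-g(z))e_-\big),\qquad r_l=\mu(+).$$
If $g$ takes values in $[1/4,3/4]$, is $\frac12$-Lipschitz and has a $1$-Lipschitz gradient, all assumptions hold with the stated constants.

The equilibrium has $z=\frac12(\phi(1),\dots,\phi(k))$. Choosing a policy thus amounts to choosing $z$ in $\mathcal X=\{z\ge0:\sum_iz_i\le1/2\}$. Up to an additive constant, the tilted objective is
$$\beta g(z)+\langle u,z\rangle,\qquad\beta=\tfrac12(1+w_+-w_-),\quad u_i=w_i-w_0.$$

**Information bound.** Let $g_\theta=g_0+H\psi_\theta$, where $0\le\psi_\theta\le1$ and $\theta$ is random and independent of $w$. Suppose that $\mathbb P_\theta(\psi_\theta(z)>0)\le q$ for every $z$. Fix $w$ and stop the algorithm after $T$ samples.

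One sample at $z$ has Kullback–Leibler divergence at most $3H^2\mathbf 1\{\psi_\theta(z)>0\}$ between $g_0$ and $g_\theta$. Under $g_0$, the queries and the output are independent of $\theta$. By the chain rule, the divergence of the whole run, averaged over $\theta$, is at most $3TH^2q$.

By the inequalities of Pinsker and Jensen, the output under $g_\theta$ satisfies $\psi_\theta>0$ with average probability at most
$$q+\sqrt{3TH^2q/2}\le0.12\qquad\text{if }q\le\tfrac1{50}\text{ and }T\le\tfrac1{150qH^2}.\tag{5}$$

**Part (a).** Put $H=128\epsilon$, $t=\sqrt{240H/k}$ and $a_0=1/1920$. For $\theta$ uniform on $[0,2\pi)^k$, let
$$g_0(z)=\frac12-\frac{a_0}2\sum_i\Big(z_i-\frac1{4k}\Big)^2,\qquad\psi_\theta(z)=\Big(\frac1k\sum_i\cos\Big(\frac{2\pi z_i}t-\theta_i\Big)-\frac12\Big)_+^2.$$
Hoeffding's inequality allows $q=e^{-k/8}\le1/50$.

The gradient of $\psi_\theta$ has norm at most $2\pi/(t\sqrt k)$ and Lipschitz constant at most $12\pi^2/(kt^2)$. So $H\nabla\psi_\theta$ has norm at most $\sqrt H$ and is $\frac12$-Lipschitz. For small $c$, both $g_0$ and $g_\theta$ meet the requirements above, and $kt\le1/5$.

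Since $\mathbb E|w_i|\le\sigma\le c/k$, Markov's inequality shows that, for small $c$, with probability at least $0.9$,
$$|w_+|+|w_-|\le\tfrac12\qquad\text{and}\qquad\|u\|_1\le a_0/256.$$
On this event $\beta\ge1/4$, and the objective for $g_0$ is maximized over $\mathcal X$ at
$$z_i^\star=\Big(\frac1{4k}+\frac{u_i}{a_0\beta}\Big)_+.$$
These coordinates sum to at most $17/64$, and at most $k/16$ of them vanish.

Increase each positive coordinate by less than $t$ so that its cosine equals $1$. The new point lies in $\mathcal X$. The objective for $g_0$ has zero partial derivatives at $z^\star$ in these coordinates, so it falls by at most $\beta a_0kt^2/2=\beta H/16$. The average cosine is at least $7/8$, so the bump adds at least $\beta H/8$.

The net gain is at least $H/64=2\epsilon$. Every $\epsilon$-optimal policy therefore has $\psi_\theta>0$. By (5), the average success probability is at most $0.12+0.1<1/4$, so some fixed $\theta$ gives the required game.

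**Part (b).** Take $g_0=1/2$, $H=4\epsilon$, $\theta$ uniform on $\mathcal X$, and
$$\psi_\theta(z)=\Big(1-\frac{|z-\theta|^2}{8H}\Big)_+^2.$$
Then $H\nabla\psi_\theta$ is $1$-Lipschitz and has norm at most $\sqrt{2H}$. A volume bound gives $q=O_k(\epsilon^{k/2})$. The point $\theta$ gains $2\epsilon$ over every point outside the bump, and (5) applies. ∎

### E.2 Details on Remark 2

Take a simple graph with no isolated vertices. The leader's states are its vertices and a reset state $o$, and its actions are $0$ and $1$. From every state the leader moves to $o$ with probability $1/2$. Otherwise it moves from a vertex to a uniformly chosen neighbor, and from $o$ to a vertex chosen in proportion to its degree.

Followers have one action and nine states $\{0,1,\bot\}^2$. Their state records the leader's last two actions, with $\bot$ for an action taken at $o$. Let $r_l=\mu(01)+\mu(10)$.

The kernels do not depend on $\mu$, and three consecutive resets lead to a fixed state. So Assumptions 1–3 hold with absolute constants.

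The value $4\Phi_G(\phi)$ is the expected fraction of edges cut when each vertex $v$ independently receives a label drawn from $\phi(\cdot\mid v)$. With probability at least $0.9$ we have $\|w\|_\infty\le5\sigma$. An $\epsilon$-optimal policy for $G^w$ then determines the maximum cut fraction to within $4\epsilon+40\sigma$.

That fraction is at least $1/2$, and approximating it within any constant ratio above $16/17$ is NP-hard (Håstad, 2001). This proves the remark for small constants $\epsilon$ and $\sigma$. ∎
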